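# ρ-POMDPs have Lipschitz-Continuous Optimal Value Functions: Exact Constants and Sharp Moduli

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for Partially Observable Markov Decision Processes (POMDPs) usually exploit the convexity of the optimal value function. With a non-convex belief-dependent reward $\rho$, continuity has to take the place of convexity. For $\lambda$-Lipschitz $\rho$, Fehr et al. [2018] proved that finite-horizon optimal value functions are Lipschitz-continuous, with a constant that diverges with the horizon when the discount factor satisfies $\gamma\ge\frac12$. In this paper, we determine the best possible constant for every horizon, finite or infinite, every discount factor and every reward range. It never exceeds $\lambda(1+\gamma-\gamma^2)/(1-\gamma)^2$, however large the action costs are. We then find the worst-case modulus of continuity for arbitrary continuous rewards, exactly for action-independent rewards and within a factor 18 in general. For Lipschitz rewards, the normalized value has a modulus of order $\delta\ln(1/\delta)$, uniformly in the horizon and in the action costs, and the logarithm is necessary.

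## 1 Introduction

Point-based POMDP algorithms compute values at a few beliefs and extend them to the rest of the belief simplex. The extension classically rests on convexity [Smallwood and Sondik, 1973], which persists in $\rho$-POMDPs with a convex reward [Araya-López et al., 2010]. Threshold or privacy criteria are not convex, so one needs another way to control how fast the optimal value varies.

Fehr et al. [2018] showed that Lipschitz continuity (LC) passes from $\rho$ to the optimal value function at any finite horizon $T$. Their uniform constant grows like $(2\gamma)^T$ when $\gamma>\frac12$. They leave the infinite horizon undecided and ask for better guaranteed constants.

This paper finds the optimal constant for all horizons (Theorem 1). It then describes the worst-case variation of the value between beliefs at any distance, for any continuous reward (Theorems 2 and 3). The main new step is to use the optimality of the policy: an optimal agent never expects to pay more than a fixed default action would cost. This gives bounds that do not depend on the reward range, which estimates valid for every policy cannot do.

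Section 2 compares these results with earlier ones, and Sec. 3 sets up the definitions. The theorems are stated in Sec. 4, and Sec. 5 gives approximators with bounded slopes. Sec. 6 constructs the problems that establish the lower bounds. The remaining proofs are in Appendix A.

## 2 Related Work

In ordinary POMDPs, the value of a fixed policy is linear in the belief. This gives the Lipschitz constant $\|r\|_\infty/(1-\gamma)$ [Kara and Yüksel, 2019], which recent work continues to use [Yoon and Kim, 2026]. Demirci et al. [2024] obtain other constants by assuming that the belief dynamics contract in a Wasserstein metric. We assume nothing about the dynamics.

Apart from Fehr et al. [2018], the closest results come from filtering and repeated games. Kaijser [2011, Lemma 3.5] proves that averaging a function $f$ over Bayesian posteriors gives a function of the prior with Lipschitz constant at most $\|f\|_\infty+2\operatorname{Lip}(f)$. He deduces the bound $3\operatorname{Lip}(f)$, and his Remark 4.1 places the best factor between 2 and 3. Renault and Venel [2017] make belief transitions non-expansive by testing them against functions whose homogeneous extension is 1-Lipschitz. Our Propositions 1 and 3 adapt their idea.

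The mere finiteness of the infinite-horizon constant should be regarded as implicit in these two works. If $\rho$ is $\lambda$-Lipschitz with range $R$, Kaijser's inequality, applied to each policy, gives the constant

$$\lambda+\sum_{1\le t<T}\gamma^t\Big(2\lambda+\frac R2\Big).\tag{1}$$

We take (1) as the bound to beat. Theorem 1 proves that it is optimal for small $R$, and replaces it by the smaller optimal constant otherwise. Theorem 2 shows in passing that Kaijser's factor 3 is the best possible.

To our knowledge, these sharp results and the logarithmic bounds are new, the latter even for ordinary POMDPs. The logarithm is suggested by a classical fact: an increasing process whose expected remaining increase is bounded has exponential tails [Garsia, 1973]. Our proof is a direct induction and does not use that fact.

## 3 Background

**Notations:** $\Delta$ is the belief simplex, with vertices $e_s$, and $d(b,b')=\frac12\|b-b'\|_1$. For a non-zero vector $w\ge0$, $\hat w=w/\|w\|_1$. The *homogeneous extension* of $f:\Delta\to\mathbb R$ is $\tilde f(w)=\|w\|_1f(\hat w)$, with $\tilde f(0)=0$. On vectors, $|\cdot|$, $\max$ and $\le$ act componentwise, and $\mathbf 1$ is the all-ones row vector.

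### 3.1 POMDPs

The sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions and observations are finite. Let $(P_{a,z}w)(s')=\sum_s\Pr(s',z\mid s,a)\,w(s)$. These matrices conserve mass:

$$\sum_z\|P_{a,z}w\|_1=\|w\|_1\qquad(w\ge0).\tag{2}$$

The updated belief $b^{a,z}$ is the normalization of $P_{a,z}b$, with the convention $b^{a,z}=b$ if $P_{a,z}b=0$.

We allow $\gamma\in(0,1]$ and $T\in\{1,2,\dots,\infty\}$, with $\gamma<1$ if $T=\infty$. The *effective horizon* is

$$h_k=\sum_{0\le t<k}\gamma^t,\qquad h=h_T,$$

and we read $\infty-t$ as $\infty$.

### 3.2 ρ-POMDPs

A $\rho$-POMDP has a bounded reward $\rho(b,a)$. Ordinary POMDPs are the case where $\rho$ is linear in $b$. In homogeneous form, Bellman's optimality operator is

$$\widetilde{\mathcal HV}(w)=\max_a\Big[\tilde\rho(w,a)+\gamma\sum_z\tilde V(P_{a,z}w)\Big].\tag{3}$$

The optimal value with $k$ steps to go is $V_k^*=\mathcal H^k0$. If $\gamma<1$, it converges uniformly to the fixed point $V^*_\infty$.

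### 3.3 Lipschitz-Continuities and Moduli

A function $f$ is *$\lambda$-LC* if $|f(b)-f(b')|\le\lambda\|b-b'\|_1$ for all $b,b'$. Following Fehr et al. [2018], it is *LC at $b$*, with row vector $\boldsymbol\lambda(b)\ge0$, if $|f(b')-f(b)|\le\boldsymbol\lambda(b)|b'-b|$ for all $b'$.

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\ell:=\omega(1)>0$. It is subadditive and satisfies $\omega(\delta)\ge\ell\delta$.

For $R\in[\ell,\infty]$, let $\mathcal C(\omega,R)$ be the class of $\rho$-POMDPs, of any finite size, such that

$$|\rho(b,a)-\rho(b',a)|\le\omega(d(b,b'))\ \text{ for all }b,b',a,\qquad\max\rho-\min\rho\le R.$$

Requiring $R\ge\ell$ loses nothing, since $\omega$ can be replaced by $\min\{\omega,R\}$. Every continuous reward falls in such a class. For action-independent rewards one can take $R=\ell$, whereas action costs can make $R$ much larger than $\ell$.

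For $\delta\in(0,1]$, the *worst-case modulus* $\Omega_T(\delta)$ is the supremum of $|V_T^*(b)-V_T^*(b')|$ over all problems in $\mathcal C(\omega,R)$ and all beliefs with $d(b,b')=\delta$.

## 4 Lipschitz-continuity of $V^*$

We start in the local setting and identify what can fail there at infinite horizon. We then give the sharp results for uniformly continuous rewards.

**Proposition 1 (Local constants).** *Let each $\rho(\cdot,a)$ be LC at every $b$, with vector $\boldsymbol\lambda_\rho(b,a)$. Define $\boldsymbol\nu_0=0$ and*

$$\boldsymbol\nu_\rho(b,a)=\boldsymbol\lambda_\rho(b,a)+\big(\boldsymbol\lambda_\rho(b,a)b+|\rho(b,a)|\big)\mathbf 1,$$

$$\boldsymbol\nu_{k+1}(b)=\max_a\Big[\boldsymbol\nu_\rho(b,a)+\gamma\sum_z\boldsymbol\nu_k(b^{a,z})P_{a,z}\Big].$$

*Then $V_k^*$ is LC at $b$ with vector $\boldsymbol\nu_k(b)$. If $\gamma<1$, then $V_\infty^*$ is LC at $b$ with vector $\sup_k\boldsymbol\nu_k(b)$ whenever this is finite. It is finite if $\boldsymbol\lambda_\rho$ is bounded on the beliefs reachable from $b$.*

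**Proof** (sketch). Fehr et al. [2018, Lemma 2] pay for passing to the homogeneous extension at every step. By (3), it suffices to pay once, for $\rho$. See A.1. $\square$

This contains the finite-horizon theorem of Fehr et al. At infinite horizon, some condition on the local constants is needed.

**Proposition 2 (Unbounded local constants).** *There is a two-state $\rho$-POMDP whose reward is LC at every belief, and a belief at which $V_\infty^*$ is not LC for any $\gamma\in(0,1)$.*

The example is in A.2. We now come to the main result.

**Theorem 1 (Exact Lipschitz constant).** *Let $\lambda>0$ and $R\in(0,\infty]$. If each $\rho(\cdot,a)$ is $\lambda$-LC and $\max\rho-\min\rho\le R$, then $V_T^*$ is $\Lambda_T$-LC, where*

$$\Lambda_T=\lambda+\sum_{1\le t<T}\gamma^t\Big(2\lambda+\min\Big\{\frac R2,\ \lambda h_{T-t}\Big\}\Big).$$

*For every $\lambda,R,\gamma$ and $T$, no smaller constant is valid for all such problems. In particular,*

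$$\Lambda_\infty=\lambda+\frac{\gamma}{1-\gamma}\Big(2\lambda+\min\Big\{\frac R2,\frac{\lambda}{1-\gamma}\Big\}\Big)\le\lambda\,\frac{1+\gamma-\gamma^2}{(1-\gamma)^2}.$$

**Proof** (sketch). Pass from $b$ to $b'$ by removing some probability mass and then adding some. The added mass pays for actions chosen without regard to it. Optimality limits the cost of such an action at time $t$ to $2\lambda h_{T-t}$. The upper bound is proved in A.3 and the lower bound in Sec. 6.2. $\square$

For example, take $\lambda=\max|\rho|=1$ and $\gamma=0.95$. The uniform bound of Fehr et al. exceeds $10^{29}$ at $T=100$, while $\Lambda_T\le58$ for all $T$.

The constant $\Lambda_T$ is approached by very close beliefs. The next theorem covers all distances and all continuous rewards.

**Theorem 2 (Worst-case modulus).** *Let $\omega$ be any modulus and let $\delta\in(0,1]$.*

*(a) If $R=\ell$, then*

$$\Omega_T(\delta)=\omega(\delta)+(h-1)\Big[(1-\delta)\,\omega\Big(\frac{2\delta}{1+\delta}\Big)+\ell\delta\Big].$$

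*This value is attained with seven states and one action.*

*(b) For any $R\in[\ell,\infty]$, let $M=\min\{R/\ell,\ h,\ \ln(1/\delta)\}$. Then*

$$h\max\Big\{\omega(\delta),\frac{\ell\delta M}{16}\Big\}\le\Omega_T(\delta)\le h\big(2\omega(\delta)+\ell\delta M\big).$$

*The two sides differ by a factor of at most 18.*

**Proof** (sketch). An expensive action is optimal only if it is likely to end the need for further spending. A long run of such actions is therefore exponentially unlikely, and soon makes a hypothesis of prior probability $\delta$ credible. Lemma 4 in A.3 makes this precise. The lower bounds are proved in Secs. 6.1 and 6.3. $\square$

**Asymptotic Behavior** By Theorem 2(b), the normalized value $V_T^*/h$ inherits the modulus $\omega$ up to a constant factor, uniformly in $R,\gamma$ and $T$, if and only if $\delta\ln(1/\delta)=O(\omega(\delta))$. Hölder moduli with exponent below 1 meet this condition. Lipschitz moduli do not, and for them the loss can be identified precisely. Below, $h\to\infty$ along any sequence of pairs $(\gamma,T)$.

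**Theorem 3 (Long horizons, arbitrary action costs).** *Let $\omega(\delta)=2\lambda\delta$ and $R=\infty$.*

*(a) For all $\gamma,T$ and $\delta$, we have $\Omega_T(\delta)\le2\lambda h\,\delta\big(2+\ln\frac1\delta\big)$. For $\delta\le\frac14$,*

$$\liminf_{h\to\infty}\frac{\Omega_T(\delta)}{2\lambda h}\ge\delta\Big(2+\ln\frac1\delta\Big)-3\delta^{3/2}.$$

*(b) If each $\rho(\cdot,a)$ is also convex and $d(b,b')=\delta$, then*

$$\frac{|V_T^*(b)-V_T^*(b')|}{2\lambda h}\le\delta\Big(1+\ln\frac1\delta\Big).$$

*For each $\delta$, the supremum of the left side over ordinary POMDPs in the class tends to the right side as $h\to\infty$.*

The proof is in A.3 and Sec. 6.3. For an ordinary POMDP, one can take $2\lambda=\max_{a,s,s'}[r(s,a)-r(s',a)]$, which ignores state-independent action costs.

## 5 Approximating $V^*$

The HSVI algorithm [Smith, 2007] requires *uniformly improvable* bounds, meaning $L\le\mathcal HL$ and $\mathcal HU\le U$. It also requires *strong* updates: updating $L$ at $\beta$ must give $L'\le\mathcal HL$ with equality at $\beta$, and symmetrically for $U$. Both requirements can be met with slopes that do not grow with the number of updates.

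Let $\gamma<1$, and let $\rho$ be $\lambda$-LC with finite range $R$, shifted so that $|\rho|\le R/2$. Put $K=(2\lambda+R/2)/(1-\gamma)$ and define

$$L_{\beta,l}(b)=\sup_{\alpha\ge0}\big[\alpha l-K\|b-\alpha\beta\|_1\big],\qquad U_{\beta,u}(b)=\inf_{\alpha\ge0}\big[\alpha u+K\|b-\alpha\beta\|_1\big].$$

For $|l|,|u|\le K$, the optimum is attained at $\alpha=0$ or at one of the ratios $b(s)/\beta(s)$.

**Proposition 3 (Updating the bounds).** *Start from the constants $U=-L=R/(2(1-\gamma))$, and update at any beliefs $\beta$ by*

$$L\leftarrow\max\{L,L_{\beta,\mathcal HL(\beta)}\},\qquad U\leftarrow\min\{U,U_{\beta,\mathcal HU(\beta)}\}.$$

*All updates are strong. The bounds remain $K$-LC and uniformly improvable, and $L\le V^*_\infty\le U$.*

The proof is in A.4.

## 6 Worst-Case Problems

We specify costs $c\in[0,R]$, put $\rho=-c$, and write $J_k=-V_k^*$. In each problem the states are split into groups, and the agent observes the group of the new state.

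It suffices to define $c(\cdot,a)$ on a finite set $X\subset\Delta$ on which it has modulus $\omega$. Indeed, the formula of McShane [1934],

$$b\mapsto\min\Big\{R,\ \min_{\beta\in X}\big[c(\beta,a)+\omega(d(b,\beta))\big]\Big\},$$

extends it to $\Delta$ with the same modulus and with values in $[0,R]$. Beliefs supported on different groups are at distance 1, so their costs may differ by up to $\ell$.

### 6.1 One Action (Theorem 2(a))

The groups are $\{\mathsf i,\mathsf p,\mathsf q\}$, $\{\mathsf g,\bar{\mathsf g}\}$ and $\{\mathsf f,\bar{\mathsf f}\}$. State $\mathsf i$ moves to $\mathsf g$ or $\mathsf f$ with probability $\frac12$ each, $\mathsf p$ moves to $\bar{\mathsf g}$, and $\mathsf q$ moves to $\bar{\mathsf f}$. The other states are absorbing. With $\theta=2\delta/(1+\delta)$, the costs are:

| Belief | Cost |
|---|---|
| $b=(1-\delta)e_{\mathsf i}+\delta e_{\mathsf p}$ | $0$ |
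| $b'=(1-\delta)e_{\mathsf i}+\delta e_{\mathsf q}$ | $\omega(\delta)$ |
| $g=(1-\theta)e_{\mathsf g}+\theta e_{\bar{\mathsf g}}$ | $0$ |
| $g'=e_{\mathsf g}$ | $\omega(\theta)$ |
| $f=e_{\mathsf f}$ | $\ell-\omega(\theta)$ |
| $f'=(1-\theta)e_{\mathsf f}+\theta e_{\bar{\mathsf f}}$ | $\ell$ |

These costs lie in $[0,\ell]$ and have modulus $\omega$.

Let $x=(1-\delta)/2$. From $b$, the belief at each time $t\ge1$ is $g$ with probability $x+\delta$ and $f$ with probability $x$. From $b'$, it is $g'$ with probability $x$ and $f'$ with probability $x+\delta$. The expected costs thus differ by $\omega(\delta)$ at time 0, and by $(1-\delta)\omega(\theta)+\ell\delta$ at each later time. Summing gives the value in Theorem 2(a). $\square$

For $\omega(\delta)=\delta$, the later difference is $\delta(3-\delta)/(1+\delta)$. Letting $\delta\to0$ shows that Kaijser's factor 3 is optimal.

### 6.2 Nearly Certain Repairs (Theorem 1)

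Here $\omega(\delta)=\min\{2\lambda\delta,R\}$, so $\ell=\min\{2\lambda,R\}$. For $t<T$, put

$$C_t=\min\{R,2\lambda h_{T-t}\}=\min\{R,\ell h_{T-t}\}\ge\ell.$$

Fix a finite integer $N$ with $1\le N\le T$, fix $\eta\in(0,\ell/2)$, and let $\xi=\eta/(2\ell h)$.

**Dynamics** Keep the first two groups of Sec. 6.1. Add the groups $\{\mathsf f_t,\bar{\mathsf f}_t\}$ for $1\le t<N$, and two absorbing singleton groups $\{\mathsf{ok}\}$ and $\{\mathsf{ko}\}$. Read $\mathsf f_N$ and $\bar{\mathsf f}_N$ as $\mathsf{ok}$. The actions are $0,\dots,N-1$.

- The first two groups behave as in Sec. 6.1 under every action, with $\mathsf f_1,\bar{\mathsf f}_1$ in place of $\mathsf f,\bar{\mathsf f}$.
- Action $t$ sends $\mathsf f_t$ to $\mathsf f_{t+1}$ with probability $\xi$, and to $\mathsf{ok}$ otherwise. It sends $\bar{\mathsf f}_t$ to $\bar{\mathsf f}_{t+1}$.
- Every other action sends $\mathsf f_t$ and $\bar{\mathsf f}_t$ to $\mathsf{ko}$.

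Define

$$x_t=\tfrac12(1-\delta)\xi^{t-1},\quad\theta_t=\frac{\delta}{x_t+\delta},\quad f_t=e_{\mathsf f_t},\quad f'_t=(1-\theta_t)e_{\mathsf f_t}+\theta_te_{\bar{\mathsf f}_t}.$$

Note that $\theta_1=\theta\ge\delta$. Take $\delta$ small enough that $\theta_t\le\xi$ and $2\lambda\theta_t\le\eta$ for all $t\le N$. The set $X$ consisting of $b,b',g,g',e_{\mathsf{ok}},e_{\mathsf{ko}}$ and the $f_t,f'_t$ with $t<N$ is closed under belief updates.

**Costs** Action 0 costs $0$ at $b$, $g$ and $e_{\mathsf{ok}}$. It costs $2\lambda\delta$ at $b'$, $2\lambda\theta_1$ at $g'$, and $\ell$ elsewhere on $X$. Action $t\ge1$ costs $C_t$ on $X$, except that

$$c(f_t,t)=C_t-2\eta,\qquad c(f'_t,t)=C_t-2\eta+2\lambda\theta_t.$$

For each action, the costs lie in $[0,R]$, vary by at most $\ell$, and respect $\omega$ within each group. They therefore extend to an admissible cost function.

**Optimal actions** At $b,b',g,g'$ and $e_{\mathsf{ok}}$, the action does not affect the dynamics and action 0 is cheapest. From any belief in $X$, always playing 0 costs at most $\ell h$.

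At time $t$, in $f_t$ or $f'_t$, playing $t$ and continuing optimally therefore costs at most

$$C_t-\eta+(\xi+\theta_t)\ell h\le C_t\le\ell h_{T-t}.$$

Any other action costs at least $\ell$ and leads to $\mathsf{ko}$, for a total of at least $\ell h_{T-t}$. So action $t$ is optimal.

Under these actions, $f_t$ has probability $x_t$ from $b$, and $f'_t$ has probability $x_t+\delta$ from $b'$. Belief $g'$ has probability $x_1$ from $b'$ at every time $t\ge1$. Since $(x_t+\delta)\theta_t=\delta$ and $x_1\theta_1=\delta(1-\theta_1)$,

$$\frac{J_T(b')-J_T(b)}{\|b-b'\|_1}=\lambda+(h-1)\lambda(1-\theta_1)+\sum_{1\le t<N}\gamma^t\Big(\frac{C_t}2-\eta+\lambda\Big).$$

Let $\delta\to0$ and then $\eta\to0$. Taking $N=T$, or letting $N\to\infty$ if $T=\infty$, gives $\Lambda_T$. $\square$

### 6.3 A Hidden Counter (Theorems 2(b) and 3)

**Lemma 1.** *Let $n$ be an integer with $1\le n<h$, let $0\le\xi<1$, and let $0\le\sigma<h-n$. Assume that*

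$$\ell(1+\sigma)\le R\qquad\text{and}\qquad(1-\xi)\Big(1-\frac{\sigma}{h-n}\Big)^n\ge\delta.$$

*Then*

$$\frac{\Omega_T(\delta)}{\ell}\ge\delta(h+\sigma h_n)-(\xi+\delta)(1+\sigma)+(h-1)\frac{\xi\delta}{\xi+\delta}.\tag{4}$$

*If $\xi=0$, an ordinary POMDP achieves this bound.*

**Proof.** The groups are $\{0\}$, $F=\{1,\dots,n,\infty\}$ and $\{\mathsf g,\bar{\mathsf g}\}$. For $1\le i\le n$, action *repair* sends $i$ to $i-1$, and action *wait* sends $i$ to $\infty$. All other states are absorbing. With $\theta=\delta/(\xi+\delta)$, set

$$c(\beta,\text{repair})=\ell(1+\sigma),\qquad c(\beta,\text{wait})=\ell\max\big\{\beta(F),\ \theta\beta(\mathsf g)-(1-\theta)\beta(\bar{\mathsf g})\big\}.$$

These costs lie in $[0,R]$, and between two beliefs they vary by at most $\ell d\le\omega(d)$. If $\xi=0$, delete $\mathsf g$. Then $\theta=1$ and the costs are linear.

For $0\le t<n$, we have $h_{T-t}-1\ge h-t-1\ge h-n$. Define

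$$q_t=1-\frac{\sigma}{h_{T-t}-1}\in(0,1],\qquad w_0=1,\qquad w_{t+1}=q_tw_t.$$

By assumption, $(1-\xi)w_n\ge\delta$. Let $f$ be the belief with $f(i)=w_{i-1}-w_i$ for $1\le i\le n$ and $f(\infty)=w_n$. Let $f_t$ be its update after $t$ repairs that were all followed by observation $F$. From $f_t$, the next repair is followed by $F$ with probability $q_t$. Also, $f_n=e_\infty$.

We claim that $J_{T-t}(f_t)=\ell h_{T-t}$. This is clear for $t=n$. For $t<n$, waiting gives a total cost of $\ell h_{T-t}$. By backward induction, repairing gives the same total:

$$\ell(1+\sigma)+q_t\,\ell\,(h_{T-t}-1)=\ell h_{T-t}.$$

Let $\pi$ repair until it has made $n$ repairs or seen an observation other than $F$, and then wait forever. By the claim, $\pi$ is optimal from $f$ and costs $\ell h$. From $e_\infty$ it costs $\ell(h+\sigma h_n)$.

Now take $b'=(1-\xi)f+\xi e_{\mathsf g}$ and $b=b'+\delta(e_{\bar{\mathsf g}}-e_\infty)$. These are beliefs at distance $\delta$.

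For either first action, $c(b',a)\ge(1-\xi)c(f,a)$. The first observation separates $\mathsf g$ from the counter states, and each step at $e_{\mathsf g}$ costs at least $\ell\theta$. Hence

$$J_T(b')\ge(1-\xi)\ell h+\xi(h-1)\ell\theta.$$

From $b$, use $\pi$. The mass $\xi+\delta$ on $\{\mathsf g,\bar{\mathsf g}\}$ pays for one repair. It then sits at $(1-\theta)e_{\mathsf g}+\theta e_{\bar{\mathsf g}}$, where waiting is free. Costs are linear on the counter states, so

$$J_T(b)\le(\xi+\delta)\ell(1+\sigma)+(1-\xi)\ell h-\delta\ell(h+\sigma h_n).$$

Subtracting gives (4). $\square$

**Lower bound in Theorem 2(b).** Take two absorbing states, one action, one observation, and $c(\beta)=\omega(\beta(s_1))$. This gives $\Omega_T(\delta)\ge h\omega(\delta)\ge h\ell\delta$, which settles the case $M\le16$.

If $M>16$, then $h>16$. Apply Lemma 1 with $\xi=0$, $n=\lfloor h/2\rfloor$ and $\sigma=M/4$. We have $1+\sigma\le M\le R/\ell$ and $\sigma/(h-n)\le M/(2h)\le\frac12$. Since $1-s\ge e^{-2s}$ on $[0,\frac12]$,

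$$\Big(1-\frac{\sigma}{h-n}\Big)^n\ge e^{-M/2}\ge\delta,$$

so the hypotheses hold. Moreover $\gamma^t\ge1-t(1-\gamma)\ge1-t/h$, which gives

$$h_n-1\ge(n-1)\Big(1-\frac n{2h}\Big)\ge\frac34\Big(\frac h2-2\Big)\ge\frac h4.$$

The right side of (4) equals $\delta[h-1+\sigma(h_n-1)]$, which is at least $\delta Mh/16$. $\square$

**Lower bounds in Theorem 3.** Here $\ell=2\lambda$. Fix $n$ and $\xi\le1-\delta$. Put $s=1-(\delta/(1-\xi))^{1/n}$ and $\sigma=(h-n)s$. As $h\to\infty$, we have $\gamma\to1$ and $h_n\to n$. The right side of (4), divided by $h$, tends to

$$\delta(1+ns)-(\xi+\delta)s+\frac{\xi\delta}{\xi+\delta}.$$

As $n\to\infty$, this tends to

$$\delta\Big(1+\ln\frac{1-\xi}{\delta}\Big)+\frac{\xi\delta}{\xi+\delta}.$$

Taking $\xi=0$ gives the lower bound in (b). For (a), take $\xi=\sqrt\delta\le\frac12$, and use $\ln(1-\xi)\ge-2\xi$ and $\delta/(1+\sqrt\delta)\ge\delta-\delta^{3/2}$. $\square$

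## 7 Discussion

A uniformly Lipschitz reward gives a Lipschitz optimal value function at every horizon, and $\Lambda_T$ is the exact worst-case constant. This constant is linear in the effective horizon when the reward range is comparable to $\lambda$, and at most quadratic in general. The quadratic behavior requires beliefs that are exponentially close in $h$. At larger distances, the extra factor $h$ is replaced by $\ln(1/\delta)$.

These are worst-case results over problems of any size, and a given problem may have much smaller constants. For $R>\ell$, the modulus at a fixed distance and horizon is determined here only within a constant factor. The approximators of Sec. 5 have not been evaluated empirically.

## A Proofs (including preliminary results)

### A.1 Proof of Proposition 1 (local constants)

Let $w\ge0$ be non-zero and let $\alpha\ge0$. Then

$$\tilde\rho(w,a)-\alpha\rho(b,a)=\|w\|_1\big(\rho(\hat w,a)-\rho(b,a)\big)+(\|w\|_1-\alpha)\rho(b,a).$$

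We also have

$$\|w\|_1\,|\hat w-b|\le|w-\alpha b|+\big|\|w\|_1-\alpha\big|\,b,\qquad\big|\|w\|_1-\alpha\big|\le\mathbf 1|w-\alpha b|.$$

Together these give

$$|\tilde\rho(w,a)-\tilde\rho(\alpha b,a)|\le\boldsymbol\nu_\rho(b,a)\,|w-\alpha b|,\tag{5}$$

which also holds for $w=0$.

We show by induction that $|\tilde V_k^*(w)-\tilde V_k^*(\alpha b)|\le\boldsymbol\nu_k(b)|w-\alpha b|$ for all $w,\alpha,b$. The case $k=0$ is trivial. The vector $\alpha P_{a,z}b$ is a non-negative multiple of $b^{a,z}$, even when it vanishes. The induction hypothesis therefore gives

$$|\tilde V_k^*(P_{a,z}w)-\tilde V_k^*(\alpha P_{a,z}b)|\le\boldsymbol\nu_k(b^{a,z})P_{a,z}|w-\alpha b|.$$

Combining this with (5) and (3) proves the claim for $k+1$.

Now take $\alpha=1$ and $w\in\Delta$, and let $k\to\infty$ for the infinite horizon. Finally, if $\boldsymbol\lambda_\rho$ is bounded on the reachable beliefs, then $\boldsymbol\nu_\rho\le B\mathbf 1$ there for some $B$. By (2) and induction, $\boldsymbol\nu_k\le Bh_k\mathbf 1$ on those beliefs. $\square$

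### A.2 Proof of Proposition 2 (unbounded local constants)

Use one action and one observation. State $s_1$ moves to the absorbing state $s_2$ with probability $\frac12$, so $p=b(s_1)$ is halved at each step. Let $Q=\{2^{-k}:k\ge0\}$ and set

$$\rho(p)=p\min\{1,\ e^{1/p}\operatorname{dist}(p,Q)\},\qquad\rho(0)=0.$$

This function is bounded and is Lipschitz near each $p>0$, so it is LC at each $p>0$. It is LC at 0 because $0\le\rho(p)\le p$.

We have $V^*_\infty(1)=0$ and $V^*_\infty(1-\epsilon)\ge\gamma^k\rho(2^{-k}(1-\epsilon))$. Hence, for every $k$,

$$\liminf_{\epsilon\downarrow0}\frac{V^*_\infty(1-\epsilon)-V^*_\infty(1)}{\epsilon}\ge(\gamma/4)^ke^{2^k}.$$

The right side is unbounded in $k$. $\square$

### A.3 Proofs of Theorems 1–3 (upper bounds)

It suffices to treat finite $T$. For $\gamma<1$, both the values and the stated bounds converge to their infinite-horizon versions.

Fix a problem in $\mathcal C(\omega,R)$. Put $c=\max\rho-\rho\in[0,R]$ and $J_k=h_k\max\rho-V_k^*$. Then

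$$\tilde J_k(w)=\min_a\Big[\tilde c(w,a)+\gamma\sum_z\tilde J_{k-1}(P_{a,z}w)\Big].\tag{6}$$

Some action has cost 0 at some belief, and hence cost at most $\ell$ at every belief. Always playing it shows that

$$0\le\tilde J_k(w)\le\ell h_k\|w\|_1.\tag{7}$$

For $x,y\ge0$, define

$$\phi(x,y)=x\,\omega\Big(\frac y{x+y}\Big),\qquad\psi(x,y)=(x+y)\,\omega\Big(\frac y{x+y}\Big),$$

with both equal to 0 at $(0,0)$. Once an action $a$ is chosen, we abbreviate $P_{a,z}w$ to $w_z$.

**Lemma 2.** *The functions $\phi$ and $\psi$ are superadditive: $\sum_i\phi(x_i,y_i)\le\phi(\sum_ix_i,\sum_iy_i)$, and likewise for $\psi$.*

**Proof.** For $\psi$, apply Jensen's inequality with weights proportional to $x_i+y_i$.

For $\phi$, the function $G(r)=\omega(r/(1+r))$ is concave and non-decreasing. We have $\phi(x,y)=xG(y/x)$ for $x>0$, and $\phi(0,y)=0$. Apply Jensen's inequality with weights proportional to the positive $x_i$. Then add the remaining $y_i$ by monotonicity. $\square$

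**Lemma 3 (Exchanging mass).** *Let $m,u,v\ge0$ have $L^1$ norms $x,y,y'$. Then, with $\infty\cdot0=0$,*

$$\tilde J_k(m+v)-\tilde J_k(m+u)\le h_k\big[\phi(x,y+y')+Ry'\big].$$

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Let $a$ attain the minimum in (6) at $m+u$.

Suppose $x>0$, and let $\beta,\beta'$ be the normalizations of $m+u$ and $m+v$. Both dominate $m/(x+y+y')$, so $d(\beta,\beta')\le(y+y')/(x+y+y')$. Therefore

$$\begin{aligned}\tilde c(m+v,a)-\tilde c(m+u,a)&=x\big[c(\beta',a)-c(\beta,a)\big]+y'c(\beta',a)-y\,c(\beta,a)\\&\le\phi(x,y+y')+Ry'.\end{aligned}$$

If $x=0$, the same bound follows from $0\le c\le R$.

Use action $a$ in (6) at $m+v$, and apply the induction hypothesis to each $(m_z,u_z,v_z)$. Summing with (2) and Lemma 2 bounds the difference of the continuation terms by $\gamma h_{k-1}[\phi(x,y+y')+Ry']$. Finally, $1+\gamma h_{k-1}=h_k$. $\square$

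The next lemma is where optimality removes the dependence on $R$. Define

$$D_k=\sum_{0\le t<k}\gamma^t\min\{R,\ell h_{k-t}\},\qquad\text{so that}\qquad D_k=\min\{R,\ell h_k\}+\gamma D_{k-1}.$$

**Lemma 4 (Adding mass).** *Let $m,v\ge0$ have $L^1$ norms $x,y$. Then*

$$\tilde J_k(m+v)-\tilde J_k(m)\le h_k\psi(x,y)+yD_k,\tag{8}$$

*and, if $y>0$,*

$$\tilde J_k(m+v)-\tilde J_k(m)\le h_k\Big[\psi(x,y)+\ell y\ln\frac{x+y}{y}\Big].\tag{9}$$

**Proof.** When $x>0$ and $k\ge1$, let $a$ attain the minimum in (6) at $m$, and put $c_0=c(\hat m,a)$. Continuation costs are non-negative, so (7) gives $0\le c_0\le\min\{R,\ell h_k\}$. The normalizations of $m$ and $m+v$ are at distance at most $y/(x+y)$. Hence

$$\begin{aligned}\tilde J_k(m)&=xc_0+\gamma\sum_z\tilde J_{k-1}(m_z),\\\tilde J_k(m+v)&\le(x+y)c_0+\psi(x,y)+\gamma\sum_z\tilde J_{k-1}(m_z+v_z).\end{aligned}\tag{10}$$

*Proof of (8).* The case $k=0$ is trivial. If $x=0$, (8) follows from (7), since $\psi(0,y)=\ell y$. Otherwise, subtract the two lines of (10). By induction, (2) and Lemma 2, the difference is at most

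$$yc_0+\psi(x,y)+\gamma\big[h_{k-1}\psi(x,y)+yD_{k-1}\big]\le h_k\psi(x,y)+yD_k.$$

*Proof of (9).* The function $\chi(x,y)=\psi(x,y)-\ell y$ is non-negative and superadditive. We prove by induction on $k$ that, for all $m,v\ge0$ and all $\theta\in(0,1]$,

$$(1-\theta)\tilde J_k(m+v)+\ell h_ky\ln\theta\le\tilde J_k(m)+h_k\chi(x,y).\tag{11}$$

This is clear if $k=0$ or $y=0$, so assume otherwise.

The derivative of the left side in $\theta$ is $\ell h_ky/\theta-\tilde J_k(m+v)$. By (7), it is non-negative for $\theta\le y/(x+y)$. It therefore suffices to treat $\theta\ge y/(x+y)$, that is,

$$(1-\theta)(x+y)\le x.$$

If $x=0$, this forces $\theta=1$, and the left side of (11) vanishes. If $x>0$, then by (10) and (2) the left side of (11) is at most

$$\begin{aligned}&(1-\theta)(x+y)c_0+(1-\theta)\chi(x,y)+\ell y\,(1-\theta+\ln\theta)\\&\qquad+\gamma\sum_z\Big[(1-\theta)\tilde J_{k-1}(m_z+v_z)+\ell h_{k-1}\|v_z\|_1\ln\theta\Big].\end{aligned}$$

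Since $1-\theta+\ln\theta\le0$, the first line is at most $xc_0+\chi(x,y)$. By induction and superadditivity, the second line is at most $\gamma\sum_z\tilde J_{k-1}(m_z)+\gamma h_{k-1}\chi(x,y)$. Adding the two and using (10) proves (11).

Now take $\theta=y/(x+y)$ in (11). By (7), $\theta\tilde J_k(m+v)\le\ell h_ky$, and (9) follows. $\square$

We can now prove the theorems. Let $d(b,b')=\delta>0$, and put $m=\min\{b,b'\}$, $u=b-m$ and $v=b'-m$. Their norms are $1-\delta$, $\delta$ and $\delta$. By symmetry, it suffices to bound $J_T(b')-J_T(b)$.

**Theorems 2(b) and 3(a).** Write

$$J_T(b')-J_T(b)=\big[\tilde J_T(m+v)-\tilde J_T(m)\big]+\big[\tilde J_T(m)-\tilde J_T(m+u)\big].\tag{12}$$

We have $\psi(1-\delta,\delta)=\omega(\delta)$ and $D_T\le h\min\{R,\ell h\}$. Lemma 4 thus bounds the first bracket by $h[\omega(\delta)+\ell\delta M]$. Lemma 3, with no added mass, bounds the second by $h(1-\delta)\omega(\delta)$. This proves the upper bound of Theorem 2(b). Since $M\le\ln(1/\delta)$, it also proves that of Theorem 3(a).

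**Theorem 3(b).** If $\rho(\cdot,a)$ is convex, then $c(\cdot,a)$ is concave and non-negative. Hence $\tilde c(\cdot,a)$ is superadditive and non-negative, and so it is non-decreasing. By (6), $\tilde J_k$ is non-decreasing too. The second bracket of (12) is then at most 0, which leaves the stated bound.

**Theorems 1 and 2(a).** Here we treat the first step separately. Using at $b'$ an action that is optimal at $b$ gives

$$J_T(b')-J_T(b)\le\omega(\delta)+\gamma\sum_z\big[\tilde J_{T-1}(m_z+v_z)-\tilde J_{T-1}(m_z+u_z)\big].\tag{13}$$

If $R=\ell$, then (2) and Lemmas 2 and 3 bound the sum by $h_{T-1}[\phi(1-\delta,2\delta)+\ell\delta]$. Since $\gamma h_{T-1}=h-1$, this is the upper bound of Theorem 2(a).

For Theorem 1, take $\omega(\delta)=\min\{2\lambda\delta,R\}$, and split each summand of (13) at $m_z$, as in (12). By (8), Lemma 3 and Lemma 2,

$$J_T(b')-J_T(b)\le\omega(\delta)+\gamma\big[2h_{T-1}\omega(\delta)+\delta D_{T-1}\big].$$

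Here $\omega(\delta)\le2\lambda\delta$ and $\gamma D_{T-1}=\sum_{1\le t<T}\gamma^t\min\{R,2\lambda h_{T-t}\}$. The right side is therefore at most $2\delta\Lambda_T=\Lambda_T\|b-b'\|_1$. $\square$

### A.4 Proof of Proposition 3 (updating the bounds)

Let $\mathcal F$ be the set of functions $f$ such that $\tilde f$ is $K$-Lipschitz for $\|\cdot\|_1$ on the non-negative orthant. Up to scaling, this is the class $D_1$ of Renault and Venel [2017]. It contains the initial bounds and is closed under maxima and minima. Its members satisfy $|f|\le K$.

By (5), $\tilde\rho(\cdot,a)$ is $(2\lambda+R/2)$-Lipschitz. Since $2\lambda+R/2+\gamma K=K$, equations (2) and (3) give $\mathcal H\mathcal F\subseteq\mathcal F$.

Let $|l|\le K$. On the orthant, the formula for $L_{\beta,l}$ defines a finite, positively homogeneous supremum of $K$-Lipschitz functions. So $L_{\beta,l}\in\mathcal F$, and $L_{\beta,l}(\beta)=l$. Moreover, any $f\in\mathcal F$ with $f(\beta)=l$ satisfies $f(b)\ge\alpha l-K\|b-\alpha\beta\|_1$ for all $\alpha\ge0$. Thus $f\ge L_{\beta,l}$.

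Initially $L\in\mathcal F$, and $L\le\mathcal HL$ because $\rho\ge-R/2$. Suppose both properties hold before an update at $\beta$, and let $L'$ be the result. Applying the previous paragraph to $f=\mathcal HL$ gives

$$L'\in\mathcal F,\qquad L\le L'\le\mathcal HL,\qquad L'(\beta)=\mathcal HL(\beta).$$

So the update is strong. Monotonicity of $\mathcal H$ gives $L'\le\mathcal HL'$, and iterating gives $L'\le V^*_\infty$. The proof for $U$ is the same with the inequalities reversed. $\square$
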